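# From boundedness to compactness in Meshulam's theorem: the metric entropy of orbits of relaxed projections onto affine subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meshulam showed that orbits of relaxed projections onto finitely many affine subspaces of a Euclidean space are bounded, hence relatively compact. Bauschke and Tung recently obtained boundedness in Hilbert space for innately regular collections.

We prove that compactness survives as well, and we determine the worst-case growth of the metric entropy of the orbits for every number $m\ge3$ of subspaces and every compact interval of relaxation parameters. The entropy is polylogarithmic if the parameters stay away from $0$. Otherwise it has intermediate growth for three subspaces and polynomial growth for four or more. For each $m$, a single collection attains all these rates along almost every random orbit. In particular, one orbit of projections onto three affine subspaces can be dense in a compact set of infinite Hausdorff dimension.

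## 1 Introduction

Our standing assumptions are that

$$\boxed{\mathcal A=(A_i)_{i\in I},\ I=\{1,\dots,m\},\text{ consists of closed affine subspaces of a real Hilbert space }X,}$$

that their parallel spaces $L_i:=A_i-A_i$ are *innately regular*, i.e.,

$$\boxed{M_J:=\textstyle\sum_{i\in J}L_i^\perp\ \text{ is closed for every }J\subseteq I,}$$

and that relaxation parameters come from

$$\boxed{\Lambda=[\alpha,\beta],\quad\text{where }0\le\alpha\le\beta\text{ and }0<\beta<2.}$$

Put $R_{i,\lambda}:=(1-\lambda)\mathrm{Id}+\lambda P_{A_i}$. Let $\mathcal S_{J,\Lambda}$ consist of $\mathrm{Id}$ and all finite products of maps $R_{i,\lambda}$ with $i\in J$ and $\lambda\in\Lambda$, and write $\mathcal S_\Lambda:=\mathcal S_{I,\Lambda}$. Every orbit $x_{n+1}=R_{i_n,\lambda_n}x_n$ with parameters in $\Lambda$ lies in

$$\boxed{K_\Lambda(x_0):=\overline{\{Tx_0\mid T\in\mathcal S_\Lambda\}}.}$$

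The following result is [5, Corollary 4.4]. In Euclidean space, where innate regularity is automatic, it goes back to Aharoni, Duchet and Wajnryb [1] and to Meshulam [11].

**Fact 1.1 (Bauschke–Tung).** *We have $\sup\{\|T0\|\mid T\in\mathcal S_{[0,\beta]}\}<+\infty$. Hence $K_\Lambda(x_0)$ is bounded for every $x_0\in X$.*

Reem and Censor [13] have since extended this bound to perturbed and string-averaged iterations. If $\bigcap_iA_i\ne\varnothing$, results on norm convergence are available [4, 6]. Limit sets of projection orbits have also been studied through iterated function systems [10].

In Euclidean space, boundedness gives cluster points and a limit set of finite dimension. Fact 1.1 gives neither conclusion for the norm topology of a Hilbert space. Nor does the experiment in $L_2[0,1]$ in [5, Section 5] test them, because its orbits stay in a three-dimensional subspace.

*We ask whether the orbits are still relatively compact, and how far from finite-dimensional they can be.*

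For a subset $K$ of a normed space, let $H(K,t)$ be the logarithm of the least number of sets of diameter at most $e^{-t}$ that cover $K$. Bounded finite-dimensional sets satisfy $H(K,t)=O(t)$. Theorem 5.1 shows that $K_\Lambda(x_0)$ is compact and that, for $m\ge3$, the worst-case growth of its entropy is as follows.

| Case | Relaxation parameters | Worst-case $H(K_\Lambda(x_0),t)$ |
|---|---|---|
| (a) | $\alpha=\beta=1$ | $\Theta(t^{m-2}\log t)$ |
| (b) | $\alpha=\beta\ne1$ | $\Theta(t^{m-1}\log t)$ |
| (c) | $0<\alpha<\beta$ | $\Theta(t^m)$ |
| (d) | $\alpha=0$, with $m=3$ | $\exp\big(\Theta(\sqrt{t\log t}\,)\big)$ |
| (e) | $\alpha=0$, with $m\ge4$ | $\exp(\Theta(t))$ |

The radius bound in [5] is the same for $\Lambda=\{\beta\}$ and $\Lambda=[0,\beta]$. The table shows that the sets explored in these two cases can differ greatly in size.

The upper bounds build on the cycle decomposition and the convexity argument of [5], a contraction estimate of Güntürk and Thao [6], and Maurey's sampling method [12]. For the lower bounds, we construct subspaces whose orbits record the subwords of the index sequence. Orthogonality forces information to flow in both directions between coordinates, and we remove the backward flow by analytic continuation. The inductions on $m$ in (a)–(c) parallel those of Karandikar, Kufleitner and Schnoebelen [7], who counted words up to having the same subwords of bounded length.

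Section 2 collects tools. Sections 3 and 4 contain the upper and lower bounds, which are combined in Section 5. Consequences and limiting examples follow in Section 6.

Asymptotic notation refers to $t\to\infty$ or $k\to\infty$. Constants may depend on $\mathcal A$, $\Lambda$ and $x_0$.

## 2 Auxiliary results

For a continuous affine map $T$ with linear part $\vec T$, set $\|T\|:=\|\vec T\|+\|T0\|$. Let $\Gamma:=1+\sup\{\|T0\|\mid T\in\mathcal S_{[0,\beta]}\}$. Members of $\mathcal S_{[0,\beta]}$ are nonexpansive. So they have norm at most $\Gamma$, and exchanging one factor at a time shows that they satisfy

$$\|T_1\cdots T_n-T_1'\cdots T_n'\|\le\Gamma\sum_{j=1}^n\|T_j-T_j'\|.\tag{1}$$

We also use the identity

$$R_{i,\lambda_1}\cdots R_{i,\lambda_n}=P_{A_i}+\Big(\prod_{j=1}^n(1-\lambda_j)\Big)(\mathrm{Id}-P_{A_i}).\tag{2}$$

**Lemma 2.1.** *Let $\mathrm{Id}\in\mathcal P\subseteq\mathcal S_{[0,\beta]}$ and $3\Gamma n\le e^t$. If every member of a set $\mathcal K$ is within $e^{-t}/3$ of a product of at most $n$ members of $\mathcal P$, then $H(\mathcal K,t)\le nH(\mathcal P,2t)$.*

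*Proof.* Cover $\mathcal P$ by $N$ subsets of diameter at most $e^{-2t}$. By (1), the products of $n$ members are covered by $N^n$ sets of diameter at most $e^{-t}/3$. Enlarge each of these by $e^{-t}/3$. ∎

The *thinning* $\tilde T$ of a product $T\in\mathcal S_{[0,\beta]}$ is the following random product. Each factor $R_{i,\lambda}$ is independently replaced by $R_{i,\beta}$ with probability $\lambda/\beta$, and is deleted otherwise. Since affine maps preserve convex combinations,

$$T=\mathbb E\,\tilde T.\tag{3}$$

This is the convexity argument in the proof of [5, Corollary 4.4].

**Fact 2.2 (Güntürk–Thao; see [6] and [5, Proposition 3.1]).** *For every $\beta\in\,]0,2[$ there is $\rho_0<1$ with the following property. If $J$ is the set of indices occurring in a product $T\in\mathcal S_{\{\beta\}}$, then $\|\vec Tx\|\le\rho_0\|x\|$ for all $x\in M_J$.*

The *weight* of an index $i$ in a product is the sum of the parameters of the factors with index $i$.

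**Lemma 2.3.** *Let $\varnothing\ne J\subseteq I$ and $\tau>0$. Call a product in $\mathcal S_{J,\Lambda}$ light if some $i\in J$ has weight less than $\tau$ in it.*

*(i) There is $\rho<1$ such that $\|\vec Tx\|\le\rho\|x\|$ on $M_J$ whenever $T\in\mathcal S_{J,\Lambda}$ is not light.*

*(ii) Every $T\in\mathcal S_{J,\Lambda}$ is within $e^{-t}/3$ of a product of $O(t)$ pieces from $\mathcal S_{J,\Lambda}$, each of which is light or a single factor. The implied constant is independent of $T$.*

*Proof.* (i) Every index of $J$ survives in $\tilde T$ with probability at least $p:=(1-e^{-\tau/\beta})^m$. By (3) and Fact 2.2, we may take $\rho=1-p(1-\rho_0)$.

(ii) Read $T$ from the left, and cut whenever the current segment ceases to be light. This gives $T=T_1\cdots T_kT'$, where $T'$ is light and each $T_j$ is a light product with one more factor appended.

Choose $n=O(t)$ with $(\Gamma+1)\rho^n\le e^{-t}/3$. If $k\le n$, we are done. Otherwise write $T=T_1\cdots T_nV$. The map $V-\mathrm{Id}$ takes values in $M_J$, and each $\vec T_j$ leaves $M_J$ invariant. Thus

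$$\|T-T_1\cdots T_n\|=\|\vec T_1\cdots\vec T_n(V-\mathrm{Id})\|\le(\Gamma+1)\rho^n.\qquad∎$$

## 3 Covering products of relaxed projectors

The evaluation $T\mapsto Tx_0$ is Lipschitz. So the bounds for $\mathcal S_\Lambda$ below also hold for $K_\Lambda(x_0)$.

**Proposition 3.1.** *If $\alpha>0$, then $H(\mathcal S_\Lambda,t)=O(t^m)$. This improves to $O(t^{m-1}\log t)$ if $\alpha=\beta$, and to $O(t^{m-2}\log t)$ if $\alpha=\beta=1$ and $m\ge2$.*

*Proof.* Let $h_r(t):=\max_{|J|=r}H(\mathcal S_{J,\Lambda},t)$. For $\tau=\alpha$, a light product omits an index. Hence Lemmas 2.1 and 2.3 give

$$h_r(t)\le Ct\,\big(\log m+h_{r-1}(2t)\big)\qquad(r\ge2,\ t\text{ large}).$$

By (2), $h_1(t)=O(t)$. If $\alpha=\beta$, all but $O(t)$ powers of $R_{i,\beta}$ are within $e^{-t}/2$ of $P_{A_i}$, so $h_1(t)=O(\log t)$.

If $\alpha=\beta=1$ and $|J|=2$, the approximants in Lemma 2.3(ii) are alternating products of two projectors, of length $O(t)$. There are $O(t)$ of these, so $h_2(t)=O(\log t)$. Induction on $r$ finishes all three cases. ∎

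**Proposition 3.2.** *The set $D:=\overline{\operatorname{conv}}\,K_{\{\beta\}}(x_0)$ contains $K_{[0,\beta]}(x_0)$, and $H(D,t)=O(e^{2t}t^m)$.*

*Proof.* The inclusion follows from (3). For the estimate we use Maurey's method. Put $\varepsilon=e^{-t}/5$. Proposition 3.1 gives an $\varepsilon$-net $F\subseteq K_{\{\beta\}}(x_0)$ with $\log|F|=O(t^m)$. Every point of $D$ is within $\varepsilon$ of some $p\in\operatorname{conv}F$.

Average $n$ independent $F$-valued random vectors with mean $p$. The mean squared distance of this average from $p$ is at most $\max_{f\in F}\|f\|^2/n$. So for some $n=O(e^{2t})$, the at most $|F|^n$ possible averages form a $2\varepsilon$-net of $D$. ∎

**Proposition 3.3.** *If $m=3$, then $\log H(\mathcal S_{[0,\beta]},t)\le C\sqrt{t\log t}$ for large $t$.*

*Proof.* Put $n:=\lceil\exp\sqrt{t\log t}\,\rceil$ and $k:=\lceil3\sqrt{t/\log t}\,\rceil$, so that $n^{-k}\le e^{-3t}$. Let $\mathcal P$ consist of the single factors and of the products in which some index has weight at most $\beta/n$.

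A product in which $i$ has weight less than $\beta$ splits into at most $2n$ members of $\mathcal P$. Indeed, whenever the next factor would raise the weight of $i$ in the current segment above $\beta/n$, close that segment and make this factor a separate piece. Lemmas 2.1 and 2.3, with $\tau=\beta$, therefore yield

$$H(\mathcal S_{[0,\beta]},t)\le Ctn\,H(\mathcal P,2t).\tag{4}$$

We next show that $\mathcal P$ is close to a linear space of small dimension. Let $i$ have weight at most $\beta/n$ in $T$. By the union bound, at least $k$ factors with index $i$ survive in $\tilde T$ with probability at most $n^{-k}$. Outside this event,

$$\tilde T=V_1G_1V_2\cdots G_{k-1}V_k,\qquad G_j\in\{\mathrm{Id},R_{i,\beta}\},\quad V_j\in\mathcal S_{I\smallsetminus\{i\},\{\beta\}}.$$

By Lemma 2.3(ii), each $V_j$ is within $e^{-3t}$ of a product of at most $\ell=O(t)$ powers of the two remaining relaxed projectors. By (2), such a product is an affine combination of the at most $2\ell+1$ alternating products, of length at most $\ell$, of the two corresponding projectors. Likewise, $G_j$ is an affine combination of $\mathrm{Id}$ and $P_{A_i}$.

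Composition of affine maps distributes over affine combinations. Taking all three choices of $i$ together, we obtain a linear space $Y$ of affine maps, independent of $T$, with $\dim Y\le3(4\ell+2)^k$. It contains all single factors, and (1) and (3) give

$$d(T,Y)\le\mathbb E\,d(\tilde T,Y)\le\Gamma ke^{-3t}+\Gamma n^{-k}\le e^{-2t}/3$$

for large $t$. The usual volume estimate for the ball of radius $\Gamma+1$ in $Y$ now gives $H(\mathcal P,2t)=O(t\dim Y)$. By (4),

$$\log H(\mathcal S_{[0,\beta]},t)\le\log n+k\log(4\ell+2)+O(\log t)=O(\sqrt{t\log t}\,).\qquad∎$$

Call $T\in\mathcal S_\Lambda$ *full* if every index has positive weight in it. By Lemma 2.3(i), such a $T$ is a strict contraction of $x_0+M_I$. So the cyclic iterates $T^nx_0$ converge to a fixed point $p_T\in K_\Lambda(x_0)$.

An orbit is *random* if the pairs $(i_n,\lambda_n)$ are independent and identically distributed, with a law whose support is $I\times\Lambda$. The next proof is a standard chaos game argument; compare [3, 10].

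**Proposition 3.4.** *Almost surely, the set of strong cluster points of a random orbit is the closure of $\{p_T\mid T\text{ is full}\}$.*

*Proof.* Put $K:=K_\Lambda(x_0)$ and write $x_n=T_nx_0$. Almost surely, every index has infinite total weight. The Lipschitz constants $\rho_n$ of $T_n$ on $x_0+M_I$ then tend to $0$, and $\|x_n-p_{T_n}\|\le\rho_n\operatorname{diam}K\to0$.

Conversely, let $T$ be full and $\varepsilon>0$. A high power of $T$ maps $K$ to within $\varepsilon$ of $p_T$. By (1), products with the same indices and nearby parameters map $K$ to within $2\varepsilon$ of $p_T$. Such a product appears in a given time block with positive probability, hence almost surely in infinitely many disjoint blocks. Since $K$ is separable by Proposition 3.2, countably many $T$ and $\varepsilon$ suffice. ∎

## 4 A collection that records subwords

In this section, $m\ge3$.

### The construction

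A word over the alphabet $I$ is *reduced* if adjacent letters differ. Let $W$ consist of the empty word $\varnothing$ and all reduced words whose first letter is at least $3$. Let $W_i$ consist of the words in $W$ that end in $i$, together with $\varnothing$ if $i\in\{1,2\}$.

On $\ell^2(W)$, let $E_i$ be the coordinate projector onto $\ell^2(W_i)$. Define $S$ by $(S\eta)_\varnothing=0$ and $(S\eta)_{wi}=\eta_w$ for $wi\in W$. Then $\|S\|\le\sqrt m$ and $E_iSE_i=0$.

Let these operators act termwise on the real space $X:=\ell^2(\mathbb Z;\ell^2(W))$. Let $(Ux)(n):=x(n-1)$, and put

$$\boxed{\delta:=\frac1{30m},\qquad B:=\frac{2\delta}3\Big((2-U^{-1})S+(2-U)S^*\Big).}$$

For the usual inner product $(\cdot\mid\cdot)$, the operator $B$ is self-adjoint with norm less than $1/2$. Moreover, $E_iBE_i=0$. Let $b_2\in X$ be the coordinate unit vector at $(0,\varnothing)$, and let $b_i:=0$ for $i\ne2$. We equip $X$ with an equivalent inner product and define the subspaces by

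$$\boxed{\langle x,x'\rangle:=(x-Bx\mid x'),\qquad A_i:=\{x\in X\mid E_i(x-Bx)=b_i\}.}$$

For this inner product, $L_i^\perp=\operatorname{ran}E_i$. Sums of coordinate subspaces are closed, so the collection is innately regular, and $M_I=X$. Furthermore,

$$P_{A_i}x=(\mathrm{Id}-E_i)x+E_iBx+b_i.\tag{5}$$

Indeed, the right side differs from $x$ by an element of $\operatorname{ran}E_i$, and it belongs to $A_i$ because $E_iBE_i=0$.

A *control* is a finite string of steps $i[\theta]$, with $i\in I$ and $\theta\in[0,1]$, executed from left to right. We write $i$ for the *exact* step $i[1]$. Let $x(u)$ be the point reached from $0$ by applying the maps $R_{i,\theta}$ listed in the control $u$.

We compare $x(u)$ with a simpler vector $y(u)\in\mathbb R^W$. Starting from $y=0$, the step $i[\theta]$ performs

$$y_{wi}\leftarrow(1-\theta)y_{wi}+\theta y_w\quad(wi\in W),\qquad y_\varnothing\leftarrow(1-\theta)y_\varnothing+\theta(i-1)\quad\text{if }i\in\{1,2\},\tag{6}$$

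and leaves the other coordinates unchanged. Here information passes only from shorter words to longer ones.

**Lemma 4.1 (transfer).** *There is $c>0$ such that, for all controls $u,u'$ and all $w\in W$,*

$$\|x(u)-x(u')\|\ge c\,\delta^{2|w|}\,|y_w(u)-y_w(u')|^2.$$

*Proof.* Each $x=x(u)$ has finite support, so $\hat x(z):=\sum_nx(n)z^n$ is a Laurent polynomial with values in the complexification of $\ell^2(W)$. By (5), the step $i[\theta]$ changes $\eta=\hat x(z)$ into

$$(\mathrm{Id}-\theta E_i)\eta+\theta E_i\big(B(z)\eta+b_i(0)\big),\qquad B(z):=\tfrac{2\delta}3\big((2-z^{-1})S+(2-z)S^*\big).\tag{7}$$

Since $B(2)=\delta S$, comparison with (6) gives $\hat x(2)_w=\delta^{|w|}y_w(u)$.

Now let $1\le|z|\le8$. Then $\|B(z)\|\le9\delta\sqrt m\le1/(2\sqrt{m+1})$. Split $\eta$ into $m+1$ parts: its coordinate at $\varnothing$ and, for each letter, its restriction to the words ending in that letter. If all parts have norm at most $2$, then $\|B(z)\eta+b_i(0)\|\le2$. Since $\theta\in[0,1]$, all parts of the updated vector in (7) again have norm at most $2$. Hence $\|\hat x(z)\|\le2\sqrt{m+1}$ for every control.

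Put $f:=x(u)-x(u')$. Cauchy's estimates on $|z|=1$ and $|z|=8$ give $\|f(n)\|\le C\min\{1,8^{-n}\}$. Also $\|f(n)\|\le\sqrt2\,\|f\|$. The geometric mean of these two bounds yields

$$\delta^{|w|}|y_w(u)-y_w(u')|\le\|\hat f(2)\|\le C'\|f\|^{1/2}\sum_{n\in\mathbb Z}2^n\min\{1,8^{-n/2}\},$$

and the series converges. ∎

Let $\Lambda^*$ be the set of $\theta\in[0,1]$ for which $1-\theta$ is a limit of finite, possibly empty, products of numbers from $1-\Lambda$. Always $\{0,1\}\subseteq\Lambda^*$, and $\Lambda^*=[0,1]$ if $\alpha=0$. A control is *admissible* if its parameters lie in $\Lambda^*$. By (2), we then have $x(u)\in K:=K_\Lambda(0)$.

Call a family $\mathcal F$ of controls *$s$-separated* if, for distinct $u,u'\in\mathcal F$, some $w\in W$ satisfies $|w|\le s$ and $|y_w(u)-y_w(u')|\ge e^{-s}$. Lemma 4.1 provides $C_0$ such that

$$H(K,C_0s)\ge\log|\mathcal F|\quad\text{for every $s\ge1$ and every $s$-separated admissible family }\mathcal F.\tag{8}$$

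We write $w\preceq u$ if $w$ is a subword of $u$, not necessarily a contiguous one.

**Lemma 4.2.** *(i) Let all steps of $u$ be exact, and let $\varnothing\ne w\in W$. If $w\not\preceq u$, then $y_w(u)=0$. Otherwise, match the letters of $w$ in $u$ from right to left, each as late as possible. Then $y_w(u)=1$ if the last letter from $\{1,2\}$ preceding the whole match is a $2$, and $y_w(u)=0$ in all other cases.*

*(ii) For any control, $y(u)=\mathbb E\,y(\tilde u)$, where $\tilde u$ is obtained by independently making each step $i[\theta]$ exact with probability $\theta$ and deleting it otherwise.*

*Proof.* (i) By (6), $y_{wi}(ui)=y_w(u)$, and $y_{wi}(uj)=y_{wi}(u)$ for $j\ne i$. Also, $y_\varnothing(u)$ equals $1$ if the last letter of $u$ from $\{1,2\}$ is a $2$, and $0$ otherwise. Induct on the length of $u$.

(ii) The update (6) is an affine map, and it is the corresponding convex combination of the exact update and the identity. ∎

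### Lower bounds in cases (a)–(c)

Put $\psi(k):=\log k$, $\ k\log k$, $\ k^2$ in cases (a), (b), (c), respectively. For a polynomial $f$, put $\|f\|_*:=\max_{|\xi|\le2}|f(\xi)|$.

**Lemma 4.3.** *There are $c,C>0$ such that, for large $k$, there are at least $e^{c\psi(k)}$ monic polynomials of degree $k$ with mutual $\|\cdot\|_*$-distances at least $e^{-Ck}$, each of whose roots is a product of two elements of $\Lambda^*$.*

*Proof.* (a) Take $\xi^n(\xi-1)^{k-n}$ for $0\le n\le k$, and evaluate at $\xi=2$.

(b) Let $\nu\in\,]0,1/4]$ be an even power of $1-\beta$. Put

$$r:=\lfloor\sqrt k\rfloor,\qquad c_a:=1-\nu^a\quad(1\le a\le r),\qquad\eta_j:=\nu^{4k+j}\quad(1\le j\le k).$$

For each of the $r^k$ maps $\sigma:\{1,\dots,k\}\to\{1,\dots,r\}$, let $f_\sigma$ have the roots $q_j^\sigma:=c_{\sigma(j)}(1-\eta_j)$.

Given $\sigma\ne\tau$, choose $a$ with $\sigma^{-1}(a)\ne\tau^{-1}(a)$, and set

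$$g(\xi):=(\xi-c_a)\prod_{a'\ne a}(\xi-c_{a'})^2.$$

Then $g'(c_a)\ge\nu^{2r(r-1)}\ge\nu^{2k}$, and $|g''|\le4k$ on $[0,1]$. Taylor expansion at the points $c_{\sigma(j)}$ gives

$$\Big|\sum_jg(q_j^\sigma)+c_ag'(c_a)\sum_{\sigma(j)=a}\eta_j\Big|\le2k^2\nu^{8k}.$$

Sums of the $\eta_j$ over distinct index sets differ by at least $\frac23\nu^{5k}$, and $c_a\ge\frac34$. Thus, for large $k$,

$$\Big|\sum_jg(q_j^\sigma)-\sum_jg(q_j^\tau)\Big|\ge\tfrac12\nu^{7k}-4k^2\nu^{8k}\ge\tfrac14\nu^{7k}.$$

By the residue theorem, the difference on the left equals

$$\frac1{2\pi\mathrm i}\oint_{|\xi|=3/2}g\,\Big(\frac{f_\sigma'}{f_\sigma}-\frac{f_\tau'}{f_\tau}\Big)\,d\xi.$$

On this circle, all the polynomials involved have modulus at most $e^{O(k)}$, and $|f_\sigma|,|f_\tau|\ge2^{-k}$. Cauchy's estimate gives $|f_\sigma'-f_\tau'|\le2\|f_\sigma-f_\tau\|_*$ there. So the integral has modulus at most $e^{O(k)}\|f_\sigma-f_\tau\|_*$, which proves the separation.

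(c) The set $\Lambda^*$ contains $1-(1-\lambda)^2$ for all $\lambda\in\Lambda$, hence an interval $[a,a+\gamma]$ with $\gamma>0$. Take the $2^{k^2}$ polynomials with roots

$$q_j=a+\frac\gamma{2k}\big(2j-2+2^{-k}n_j\big),\qquad n_j\in\{0,\dots,2^k-1\},\quad1\le j\le k.$$

Suppose two of them have different $j$th roots. At the $j$th root of the first, the second has modulus at least

$$\Big(\frac\gamma{4k}\Big)^k(j-1)!\,(k-j)!\ \ge\ \Big(\frac\gamma{8k}\Big)^k(k-1)!\ \ge\ e^{-Ck}.\qquad∎$$

**Proposition 4.4.** *In cases (a)–(c), there is $c>0$ such that $H(K,t)\ge c\,t^{m-2}\psi(t)$ for large $t$.*

*Proof.* For any reduced word $w$, let $p_w(u):=\Pr[w\preceq\tilde u]$. To each polynomial $f(\xi)=\prod_j(\xi-\theta_j\theta_j')$ from Lemma 4.3, with $\theta_j,\theta_j'\in\Lambda^*$, assign the control

$$u=2\,g_1\cdots g_k,\qquad g_j:=1[\theta_j]\;2[\theta_j']\;1\;2.$$

Let $\mathcal F_2$ be the resulting family. Collapsing repeated letters turns $\tilde u$ into $2(12)^{k+N}$, where $N$ counts the blocks $g_j$ whose first two steps both survive. Hence

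$$p_{(12)^{k+n}}(u)=\Pr[N\ge n]\qquad\text{and}\qquad f(\xi)=\mathbb E\big[(\xi-1)^N\xi^{k-N}\big].$$

The distance between the polynomials of $u,u'\in\mathcal F_2$ is therefore at most

$$2(k+1)3^k\max_{0\le n\le k}\big|p_{(12)^{k+n}}(u)-p_{(12)^{k+n}}(u')\big|.$$

After enlarging $C$, we obtain the case $r=2$ of the following statement.

$(*)$ For distinct $u,u'\in\mathcal F_r$, there is a nonempty reduced word $w$ over $\{1,\dots,r\}$ with $|w|\le2rk$ and $|p_w(u)-p_w(u')|\ge e^{-Ck}$. If $r\ge3$, it begins with $r$.

For $3\le r\le m$, define

$$\mathcal F_r:=\{r\,u_1\,r\,u_2\cdots r\,u_k\mid u_1,\dots,u_k\in\mathcal F_{r-1}\}.$$

We use the letter $r$ as a separator, as in [7, Section 3]. Suppose two members differ in the $j$th block. Let $w_j$ distinguish these blocks according to $(*)$, and let every other $w_i$ be the single letter $2$. Put $w:=r\,w_1\cdots r\,w_k$. The $k$ letters $r$ in $w$ must match the $k$ letters $r$ in the control, so

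$$p_w(u)=\prod_ip_{w_i}(u_i)=p_{w_j}(u_j).$$

This proves $(*)$ for all $r$ by induction.

Finally, prefix each $u\in\mathcal F_m$ with the step $2$. In $2u$, before each letter that is at least $3$, the most recent step from $\{1,2\}$ is an exact $2$. So Lemma 4.2 gives $y_w(2u)=p_w(u)$ for reduced words $w$ beginning with $m$. These controls form an $O(k)$-separated admissible family, and $\log|\mathcal F_m|\ge ck^{m-2}\psi(k)$. Apply (8) with $k$ a small multiple of $t$. ∎

### Lower bounds in cases (d) and (e)

**Proposition 4.5.** *Let $\alpha=0$. There is $c>0$ such that, for large $t$:*

*(i) $\log H(K,t)\ge c\sqrt{t\log t}$;*

*(ii) $\log H(K,t)\ge ct$ if $m\ge4$.*

*Proof.* All controls are now admissible.

(i) We store an arbitrary set $D\subseteq\{1,\dots,k\}^k$. Form a finite $0$–$1$ sequence $(s_n)_{1\le n\le N}$ whose ones come in groups, one group for each $d\in D$. This group consists of $k+1$ ones whose successive positions differ by $d_1,\dots,d_k$. Place different groups more than $k$ positions apart. Put

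$$M:=(k+1)k^k\ge\sum_ns_n,\qquad\theta:=\frac1{8(k+1)M^2},\qquad u_D:=\big(1\,2\,3[\theta s_1]\big)\cdots\big(1\,2\,3[\theta s_N]\big).$$

Let $y_w(n)$ be the coordinate after $n$ of these rounds. Extend $s_n$ and $y_w(n)$ by zero to $n\le0$. If $v$ ends in $2$ or $3$, then (6) gives $y_{v12}(n)=y_v(n-1)$. Consequently, for $w$ ending in $3$ and $\ell\ge1$,

$$\begin{aligned}y_3(n)&=(1-\theta s_n)\,y_3(n-1)+\theta s_n,\\ y_{w(12)^\ell3}(n)&=(1-\theta s_n)\,y_{w(12)^\ell3}(n-1)+\theta s_n\,y_w(n-\ell).\end{aligned}$$

Fix any $d\in\{1,\dots,k\}^k$. For $0\le j\le k$, define

$$z_j(n):=\theta^{-j-1}\sum_{\epsilon\in\{0,1\}^j}(-1)^{\epsilon_1+\dots+\epsilon_j}\;y_{3(12)^{d_1+\epsilon_1}3\cdots(12)^{d_j+\epsilon_j}3}(n).$$

With $\nabla z(n):=z(n)-z(n-1)$, the recursions become

$$z_j(n)=(1-\theta s_n)z_j(n-1)+s_ng_j(n),\qquad g_0:=1,\quad g_j(n):=\nabla z_{j-1}(n-d_j).$$

If $|g_j|\le2$, then $|z_j|\le2M$, and hence $|\nabla z_j(n)-s_ng_j(n)|\le2\theta M$. Put $\pi_0(n):=s_n$ and $\pi_j(n):=s_n\pi_{j-1}(n-d_j)$. Induction on $j$ now gives $|g_j|\le2$ and

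$$|\nabla z_j(n)-\pi_j(n)|\le2(j+1)\theta M\le1.$$

Both terms on the left vanish when $s_n=0$. Summing over $n$ therefore yields

$$\Big|z_k(N)-\sum_n\pi_k(n)\Big|\le2(k+1)\theta M^2=\tfrac14.$$

The sum $\sum_n\pi_k(n)$ counts chains of $k+1$ ones with gaps $d_1,\dots,d_k$. Such a chain must be an entire group. So the sum is $1$ if $d\in D$, and $0$ otherwise.

If $D\ne D'$, choose $d$ in their symmetric difference. The final values of $z_k$ differ by at least $1/2$. Thus one of the $2^k$ words involved, each of length $O(k^2)$, satisfies

$$|y_w(u_D)-y_w(u_{D'})|\ge(\theta/2)^{k+1}\ge e^{-Ck^2\log k}.$$

We have found an $O(k^2\log k)$-separated family with $2^{k^k}$ members. Apply (8) with $k$ a small multiple of $\sqrt{t/\log t}$.

(ii) Let $V$ be the set of the $2^{k-1}$ words in $W$ of length $k$ over $\{1,2,3\}$. For $v\in V$, put $g_v:=(213)^k\,2\,v$.

Every $w\in V$ is a subword of $(213)^k$, so its rightmost match in a control ending in $g_v$ lies inside $g_v$. If $w=v$, this match is preceded by $2$. If $w\ne v$, it begins at a letter $3$ of $(213)^k$, and so it is preceded by $1$.

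For a nonempty set $D=\{v_1,\dots,v_n\}\subseteq V$, consider

$$u_D:=g_{v_1}\,4[1]\;g_{v_2}\,4[\tfrac12]\cdots g_{v_n}\,4[\tfrac1n].$$

Steps with index $4$ do not affect the coordinates indexed by words over $\{1,2,3\}$. By Lemma 4.2(i), after $g_{v_j}$ we have $y_{v_j}=1$, and $y_w=0$ for all other $w\in V$. The steps with index $4$ compute running averages. Hence $y_{w4}(u_D)$ equals $1/n$ for $w\in D$ and $0$ for $w\in V\smallsetminus D$.

These $2^{|V|}-1$ controls are $(k+1)$-separated, and (8) finishes the proof. ∎

### Hausdorff dimension

**Proposition 4.6.** *For every $\Lambda$, the set $K$ has infinite Hausdorff dimension.*

*Proof.* Fix an integer $r\ge2$. For $\sigma\in\Sigma:=\{r+1,\dots,2r\}^{\{0,1,2,\dots\}}$, put $u_j:=3(12)^{\sigma_j}$ if $j$ is even, and $u_j:=3(12)^{\sigma_j}1$ if $j$ is odd. By Proposition 3.2, the sequence $x(u_N\cdots u_1u_0)$ has a strong cluster point $x_\sigma\in K$.

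Suppose $\sigma_j<\sigma_j'$, and let $w:=3(12)^{\sigma_j'}(31)^j$. Match $w$ from the right in the two controls. In both, the suffix $(31)^j$ uses up the last $j$ blocks. For $\sigma'$, the match begins at the first letter of $u_j'$. For $\sigma$, it begins at the first letter of $u_{j+1}$, because $0<\sigma_j'-\sigma_j<\sigma_{j+1}$.

The letters preceding the two matches are the last letters of $u_{j+1}'$ and $u_{j+2}$, which differ by parity. So the two values of $y_w$ differ by $1$ whenever both controls have at least $j+3$ blocks. Lemma 4.1 gives

$$\|x_\sigma-x_{\sigma'}\|\ge c\,\delta^{8r+2}\,\delta^{4j}.$$

Thus $x_\sigma\mapsto\sigma$ is a Lipschitz map from a subset of $K$ onto $\Sigma$, equipped with the metric $\delta^{4\min\{j\,\mid\,\sigma_j\ne\sigma_j'\}}$. This space has Hausdorff dimension $\log r/(4\log(1/\delta))$. Let $r\to\infty$. ∎

## 5 The compact form of Meshulam's result

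**Theorem 5.1 (main result).**

*(i) Under the standing assumptions, $K_\Lambda(x_0)$ is norm compact for every $x_0\in X$. If $m\ge3$, there is $C>0$ such that, for large $t$,*

$$H(K_\Lambda(x_0),t)\le\begin{cases}C\,t^{m-2}\log t,&\alpha=\beta=1;\\ C\,t^{m-1}\log t,&\alpha=\beta\ne1;\\ C\,t^m,&0<\alpha<\beta;\\ \exp\big(C\sqrt{t\log t}\,\big),&\alpha=0,\ m=3;\\ \exp(Ct),&\alpha=0,\ m\ge4.\end{cases}$$

*(ii) For every $m\ge3$, there is an innately regular collection of $m$ closed affine subspaces of a separable Hilbert space such that, for every $\Lambda$:*

- *$K_\Lambda(0)$ satisfies the reverse inequality, with some $c>0$ in place of $C$;*
- *$K_\Lambda(0)$ has infinite Hausdorff dimension;*
- *$K_\Lambda(0)$ is almost surely the set of strong cluster points of a random orbit starting at $0$.*

*Proof.* Part (i) follows from Propositions 3.1–3.3, since closed totally bounded subsets of $X$ are compact.

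For (ii), take the collection of Section 4. The first two assertions are Propositions 4.4–4.6. For the third, put

$$Q:=P_{A_m}\cdots P_{A_3}P_{A_1}P_{A_2}.$$

By (5), $P_{A_2}0=b_2$, $P_{A_1}b_2=0$, and $P_{A_i}0=0$ for $i\ge3$. So $Q$ is linear. Since $M_I=X$, Fact 2.2 with parameter $1$ gives $\|Q\|<1$.

Let $T\in\mathcal S_\Lambda$. Then $TQ^n$ converges in norm to the constant map with value $T0$. By (2), $Q$ is a norm limit of full products in $\mathcal S_\Lambda$. Hence some full $T'\in\mathcal S_\Lambda$ maps $K_\Lambda(0)$ into any prescribed ball around $T0$, and this ball contains $p_{T'}=T'p_{T'}$. The points $p_{T'}$ are therefore dense in $K_\Lambda(0)$, and Proposition 3.4 applies. ∎

## 6 Applications and limiting examples

### Strong cluster points and string averaging

The next statement strengthens the boundedness conclusions of [5, Corollary 4.4] and [13, Theorem 5].

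**Corollary 6.1.** *Let $x_{n+1}=T_nx_n$, where $T_n\in\operatorname{conv}\mathcal S_{[0,\beta]}$. Then $(x_n)$ is relatively norm compact. In particular, each of its weakly convergent subsequences converges strongly.*

*Proof.* By (3), each $T_n$ leaves $\overline{\operatorname{conv}}\,K_{\{\beta\}}(x_0)$ invariant. This set is compact by Proposition 3.2. ∎

### Random versus cyclic orbits

The experiments in [5] suggest that random orbits explore more than cyclic ones. The difference can be extreme. Take $m=3$ and $\Lambda=\{1\}$ in Theorem 5.1(ii). Every periodic index sequence produces only finitely many cluster points, by [5, Theorem 5.1]. Almost every random orbit, in contrast, has entropy of order $t\log t$. It is therefore not a Hölder image of any bounded subset of a Euclidean space, since such images have entropy $O(t)$.

Three subspaces are needed for this, because Proposition 3.1 gives entropy $O(\log t)$ for projections onto two.

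### Concluding comments

Proposition 3.2 bounds the entropy at scale $\varepsilon$ by $\varepsilon^{-2+o(1)}$. No smaller exponent works for all collections.

**Example 6.2 (the exponent $2$ is optimal).** Let $\alpha=0$ and $N\ge2$. Let $S_1,\dots,S_N$ be linear isometries of $\ell^2$ with orthogonal ranges, and let $f_0$ be a unit vector. In $X=(\ell^2)^3$, with points $(f,g,v)$, take the $N+5$ subspaces

$$\{g=S_jf\}\ (1\le j\le N),\quad\{f=0\},\quad\{g=2f\},\quad\{g=0\},\quad\{f=f_0,\ g=0\},\quad\{f=v\}.$$

For any two of the first $N+4$ subspaces, the linear parts of their defining equations form an operator in $(f,g)$ that is bounded below. So their normal spaces add up to $\ell^2\times\ell^2\times\{0\}$. The last normal space is a closed complement of this space. Hence the collection is innately regular.

Projecting successively onto $\{g=S_jf\}$, $\{f=0\}$, $\{g=2f\}$ and $\{g=0\}$ sends $(f,0,v)$ to $(S_jf/5,0,v)$. Thus, after resetting $(f,g)$ to $(f_0,0)$, we can make $f$ equal to any one of $n:=N^k$ orthogonal vectors $f_1,\dots,f_n$ of norm $5^{-k}$, without changing $v$. By (2), these projections preserve $K_\Lambda(0)$.

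A relaxed projection onto $\{f=v\}$ replaces $v$ by $v+\frac\lambda2(f-v)$. So the compact set of third components of points of $K_\Lambda(0)$ contains $\operatorname{conv}\{0,f_1,\dots,f_n\}$.

For $n\ge8$, the Varshamov–Gilbert bound [14, Lemma 2.9] provides at least $2^{n/8}$ sets $D\subseteq\{1,\dots,n\}$ whose pairwise symmetric differences have at least $n/8$ elements. The points $\frac1n\sum_{a\in D}f_a$ are at least $5^{-k}(8n)^{-1/2}$ apart. Therefore

$$\liminf_{t\to\infty}\frac{\log H(K_\Lambda(0),t)}t\ge\frac{\log N}{\log(5\sqrt N)},$$

and the right side tends to $2$ as $N\to\infty$.

**Remark 6.3 (boundedness alone does not give compactness).** Without innate regularity, there are three closed linear subspaces and an orbit of projections that does not converge in norm [8, 9]. This orbit is bounded. By [2], it converges weakly to a common point of the subspaces used infinitely often. Its distance from that point is eventually nonincreasing, so it has no strong cluster point.

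**Remark 6.4 (what remains open).** In cases (a)–(c), Theorem 5.1 determines the order of the entropy. In cases (d) and (e), it determines only the order of its logarithm. We do not know the best constant in the exponent in (d), or whether the exponent $2$ in (e) can be approached with $m$ fixed.
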